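# Estimating Every α-Rank Score to Relative Accuracy from a Few Noisy Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

α-rank scores $n$ strategies by the invariant distribution of a Markov chain built from their payoffs. Du et al. (2021) showed that, for a well-conditioned incoherent payoff matrix of rank $r$, $O(nr\log n)$ noisy entries determine the scores to additive error $\epsilon$. Their theorem asks for $n^{\Theta(n)}$ matches per entry, with a further factor exponential in $\alpha$. We show that $O(nr\log n)$ entries, chosen in advance, determine every score to *relative* error $\epsilon$. The number of matches per entry is independent of $n$ and of the condition number, and polynomial in $\alpha$. The main step is a perturbation theorem for arbitrary games: the logarithms of the scores are Lipschitz in the payoffs, with a constant independent of $n$ and nearly optimal in $\alpha$. Lower bounds show that the dependence of the total number of matches on $n$ and $\epsilon$ is optimal among non-adaptive schedules. Without low rank, relative accuracy requires $\Omega(n^2)$ entries.

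## 1. Introduction

Agents are usually evaluated by playing them against each other, and the outcomes are often intransitive. α-rank (Omidshafiei et al., 2019) handles intransitivity by running a Markov chain on the strategies. Its input is the full payoff matrix, whose entries must be estimated from costly matches.

Du et al. (2021, Theorem 2) used low rank to avoid evaluating most entries. Their guarantee has two limitations. First, the number of matches per entry contains the factor $(\sum_i\binom ni i^n)^2$, which outweighs the saving in entries. Second, the error is additive. At most $1/\epsilon$ scores exceed $\epsilon$, so additive error says little about the order of most strategies. Relative error $\epsilon$ correctly orders every pair whose scores differ by a factor larger than $e^{2\epsilon}$.

We remove both limitations. Let $p$ be the population size, $M_{\max}$ the payoff bound and $B=\alpha pM_{\max}$. Let $\mu$ be the incoherence and $\kappa$ the condition number. For large $B$ and failure probability $O(n^{-3})$, the guarantees compare as follows.

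| | Entries | Matches per entry | Error |
|---|---|---|---|
| Rowland et al. (2019) | $n^2$ | $n^{\Theta(n)}e^{\Theta(B)}/\epsilon^2$ | additive |
| Du et al. (2021) | $\kappa^2n\max\{\mu r\log n,\mu^2r^2\kappa^4\}$ | $\kappa^4r\,n^{\Theta(n)}e^{\Theta(B)}/\epsilon^2$ | additive |
| Theorem 3 | $\mu rn\log n$ | $\mu r\,\mathrm{poly}(B)/\epsilon^2$ | relative |

The improvement comes from one property of the α-rank chain: between any two strategies, at least one direction has a rate no smaller than that of a tie. We prove that the relative condition number of such a chain is nearly *logarithmic* in the inverse of its smallest rate, whatever the number of states. Reversibility is not needed.

## 2. Related work

**Noisy payoffs.** Rowland et al. (2019) gave sample bounds for α-rank with all entries evaluated, and Rashid et al. (2021) chose matches by information gain. The closest work is Du et al. (2021), from which we take the plan of completing the matrix and then ranking.

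**Perturbation of Markov chains.** O'Cinneide (1993) proved that a relative change in the rates is amplified by at most $O(n)$ in the invariant distribution. A minorization argument gives amplification $e^{O(B)}$ for α-rank. Combining these general bounds with entrywise completion therefore costs a factor $\min\{n^2,e^{O(B)}\}$ in matches, which we reduce to a polynomial in $B$. Thiede et al. (2015) give sharp bounds for individual transitions in terms of hitting probabilities of the given chain. Analyses of Rank Centrality (Negahban et al., 2017; Yang & Ma, 2026) treat random errors around a reversible chain.

Our proof uses the classical expression of the derivative through a Poisson equation (Schweitzer, 1968) and a discrete form of Tanaka's formula. It is related to level-set bounds on the $\ell_1$ norm of electrical flows in undirected expanders (Kelner & Maymounkov, 2011; Florescu et al., 2024).

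**Low-rank completion.** Exact recovery from $O(\mu rn\log n)$ uniform entries, free of $\kappa$, is now known (Hariri, 2026). Chen et al. (2020) give entrywise bounds under noise. We use the thresholded skeleton decomposition of Chiu & Demanet (2013); see also Hamm & Huang (2021). We claim no novelty for this estimator, and we prove the entrywise bounds that we need.

## 3. Methodology

### 3.1. Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Games and α-rank.** A game is a matrix $M\in[-M_{\max},M_{\max}]^{n\times n}$ with $n\ge2$. Fix $\alpha>0$ and an integer $p\ge2$, and put
$$\varphi(x)=\frac{p}{\sum_{k=0}^{p-1}e^{-kx}},\qquad q_{ij}=\varphi\big(\alpha(M_{ji}-M_{ij})\big).$$
The α-rank chain moves from $i$ to $j\ne i$ with probability $q_{ij}/(p(n-1))$, as in Du et al. Its invariant distribution is $\pi(M)$. Define
$$B=\alpha pM_{\max},\qquad P=\min\{p,1+2B\},\qquad \Gamma=(3+B)\sqrt{P\log(3+B)}.$$

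The derivative $(\log\varphi)'(x)$ is the mean of $k$ under the weights $e^{-kx}$. Hence
$$0<(\log\varphi)'<p,\qquad (\log\varphi)'(x)\ge p/4\quad\text{for }x\le0.\tag{1}$$
Also $\varphi(0)=1$ and $\varphi\le p$. Moreover $\varphi'\le p$, because $\sum_k ke^{-kx}\le(\sum_ke^{-kx})^2$. Therefore
$$e^{-2B}\le q_{ij}\le P,\qquad \max\{q_{ij},q_{ji}\}\ge1.\tag{2}$$

We measure error by
$$\operatorname{err}(\pi',\pi)=\max_i|\log(\pi'_i/\pi_i)|.$$
This is at least the additive error $\max_i|\pi'_i-\pi_i|$.

**Low rank and noise.** Let $M=U\Sigma V^\top$ be a compact SVD, with rank $r$ and least nonzero singular value $\Sigma_{\min}$. For $1\le d\le n$, let $\mathcal M_d$ be the set of games for which every row of $U$ and $V$ has squared norm at most $d/n$. Then $r\le d$. A $(\mu_0,\mu_1)$-incoherent matrix lies in $\mathcal M_{\mu_0r}$, and $\mathcal M_n$ contains every game.

A match at $(i,j)$ returns an independent outcome in $[-M_{\max},M_{\max}]$ with mean $M_{ij}$.

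### 3.2. Algorithms

Every strategy plays a common random panel of opponents. For $\delta\in(0,1/2]$, set
$$s=\min\{n,\lceil8d\log(4d/\delta)\rceil\},\qquad \ell=\log(n/\delta).$$

**Algorithm 1** (parameters $K$ and $\tau$).

1. Draw a panel $S$ of $s$ independent uniform strategies. If $s=n$, use every strategy once instead.
2. Estimate $M_{S,S}$, $M_{:,S}$ and $M_{S,:}$ by tables $Y_0$, $Y_1$ and $Y_2$. Each cell is the average of $K$ fresh matches, or the exact payoff in the noise-free setting.
3. Set to zero the singular values of $Y_0$ that are at most $\tau$. Let $G$ be the pseudoinverse of the result.
4. Clip the entries of $Y_1GY_2$ to $[-M_{\max},M_{\max}]$ to obtain $\widehat M$. Return $\hat\pi=\pi(\widehat M)$.

The schedule is non-adaptive. It uses at most $2ns$ distinct entries and $3nsK$ matches.

## 4. Theoretical Analysis

We begin with the perturbation theorem, which assumes nothing about rank. It is proved in Appendix A. The other results of this section are proved in Appendix B.

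**Theorem 1** (Dimension-free stability). *For any two games $M$ and $M'$,*
$$\operatorname{err}\big(\pi(M'),\pi(M)\big)\le C\alpha p\,\Gamma\,\|M'-M\|_{\max},$$
$$\|\pi(M')-\pi(M)\|_1\le C\alpha p\,P^2\,\|M'-M\|_{\max}.$$

The noise-free case is the known exactness of skeleton decompositions.

**Proposition 1** (Noise-free payoff). *If $M\in\mathcal M_d$ and payoffs are exact, Algorithm 1 with $\tau=0$ returns $\pi(M)$ with probability at least $1-\delta$.*

**Theorem 2** (Approximate low-rank matrix). *Let the game $M'$ satisfy $\|M'-M\|_{\max}\le z$ for some $M\in\mathcal M_d$. Run Algorithm 1 on exact payoffs of $M'$ with $\tau=sz$. With probability at least $1-\delta$,*
$$\operatorname{err}(\hat\pi,\pi(M'))\le C\alpha p\,\Gamma\,dz.$$

**Remark.** The tolerated deviation from low rank does not depend on $n$. In Theorem 1 of Du et al. it is $n^{-\Theta(n)}$.

Our main result is the following.

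**Theorem 3** (Noisy payoff). *Let $M\in\mathcal M_d$ and $\epsilon\in(0,1]$. Run Algorithm 1 with $\tau=C_0M_{\max}\sqrt{s(1+\ell/d)/K}$, where $C_0$ is a sufficiently large absolute constant. If*
$$sK\ge C\,d\,(d+\ell)\,\frac{B^2\Gamma^2}{\epsilon^2},\tag{3}$$
*then with probability at least $1-\delta$,*
$$e^{-\epsilon}\pi_i(M)\le\hat\pi_i\le e^{\epsilon}\pi_i(M)\qquad\text{for every }i.$$
*On the same event, $\widehat M$ gives this accuracy for all smaller values of $\alpha$.*

*If $\epsilon\le\alpha p\Sigma_{\min}/n$, the factor $d+\ell$ in (3) may be replaced by $\ell$. With $P^2$ in place of $\Gamma$, the same conditions give $\|\hat\pi-\pi(M)\|_1\le\epsilon$.*

**Remark.** Take $\delta=n^{-3}$ and $d=\mu_0r$. The algorithm evaluates $O(\mu_0rn\log n)$ entries, and $K=\lceil C\mu_0rB^2\Gamma^2/\epsilon^2\rceil$ satisfies (3). Neither $\kappa$ nor $\mu_1$ appears. If $d=O(\log n)$ or $\epsilon\le\alpha p\Sigma_{\min}/n$, the least admissible $K$ gives a total of
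$$O\big(nd\log n\,(1+B^2\Gamma^2/\epsilon^2)\big)\ \text{matches}.\tag{4}$$

**Remark** (Uniformly random entries). Theorem 1 also applies when entries are sampled uniformly, as in Du et al. Suppose that $r,\kappa,\mu_0$ are bounded and $M_{\max}=\|M\|_{\max}$. Observe each entry independently with probability $\varrho\ge C\log^3n/n$, with i.i.d. centered noise of sub-Gaussian norm at most $\sigma\le cM_{\max}\sqrt{n\varrho/\log n}$.

Chen et al. (2020, Theorem 1) show that nuclear-norm penalized least squares then has entrywise error $O\big((\sigma M_{\max}/\Sigma_{\min})\sqrt{n\log n/\varrho}\big)$, with probability $1-O(n^{-3})$. Here $M_{\max}=O(\Sigma_{\min}/n)$. Taking $\sigma=O(M_{\max}/\sqrt K)$ and clipping, we obtain relative error $\epsilon$ once the expected number of matches $n^2\varrho K$ exceeds a constant times $n\log n\,B^2\Gamma^2/\epsilon^2$. For fixed $B$ and $\epsilon$ and large $n$, one match per sampled entry is enough.

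## 5. Lower Bounds

We report no experiments, and instead compare the guarantees with lower bounds. The proofs are in Appendix C.

**Theorem 4** (Entries and matches). *Let $C\le d\le n$ and $B\ge C\log d$. Consider algorithms that succeed with probability at least $2/3$ on every game in $\mathcal M_d$.*

*(a) Achieving $\operatorname{err}\le1$ requires $cnd$ entries in the worst case, even with adaptive queries and exact payoffs.*

*(b) For $\epsilon\le c$, achieving $\operatorname{err}\le\epsilon$ with a non-adaptive schedule requires $c\,nd\log n\,B^2/\epsilon^2$ matches. This holds even on the subclass with $\Sigma_{\min}\ge cnM_{\max}/\sqrt d$.*

**Remark.** Taking $d=n$ in (a) shows that general games require $\Omega(n^2)$ entries once $B\ge C\log n$. A structural assumption is therefore essential for relative accuracy. On the subclass in (b), for $\epsilon\le c\min\{1,B/\sqrt d\}$, the bound (4) is optimal up to the factor $O(\Gamma^2)$.

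**Proposition 2** (Sharpness of stability). *For every $p\ge2$ and $B\ge C$, there are games $M\ne M'$ with*
$$\operatorname{err}\big(\pi(M'),\pi(M)\big)\ge c\,\alpha p\,\frac{B}{\log B}\,\|M'-M\|_{\max}.$$

For fixed $p$, the factor $\Gamma$ in Theorem 1 is thus optimal up to $O(\log^{3/2}B)$.

## 6. Discussions

For fixed rank and incoherence, all α-rank scores can be estimated to relative error $\epsilon$ from $n\log n\cdot\mathrm{poly}(B)/\epsilon^2$ matches.

Some gaps remain. The upper and lower bounds on matches differ by $\Gamma^2$, and by a further factor $1+d/\log n$ when $\Sigma_{\min}$ is small. The lower bounds assume $B\ge C\log d$. The guarantee free of $\kappa$ uses a random panel rather than uniformly random entries. Like Du et al., we treat a single population only.

## References

Chen, Y., Chi, Y., Fan, J., Ma, C., and Yan, Y. Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 2020. arXiv:1902.07698.

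Chiu, J. and Demanet, L. Sublinear randomized algorithms for skeleton decompositions. *SIAM J. Matrix Anal. Appl.*, 2013.

Du, Y., Yan, X., Chen, X., Wang, J., and Zhang, H. Estimating α-rank from a few entries with low rank matrix completion. *ICML*, 2021.

Florescu, C., Kyng, R., Probst Gutenberg, M., and Sachdeva, S. Optimal electrical oblivious routing on expanders. arXiv:2406.07252, 2024.

Hamm, K. and Huang, L. Perturbations of CUR decompositions. *SIAM J. Matrix Anal. Appl.*, 2021.

Hariri, E. Optimal matrix completion. arXiv:2611.40571, 2026.

Kelner, J. and Maymounkov, P. Electric routing and concurrent flow cutting. *Theoret. Comput. Sci.*, 2011.

Negahban, S., Oh, S., and Shah, D. Rank Centrality: Ranking from pairwise comparisons. *Oper. Res.*, 2017.

O'Cinneide, C. A. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.

Omidshafiei, S., et al. α-rank: Multi-agent evaluation by evolution. *Sci. Rep.*, 2019.

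Rashid, T., Zhang, C., and Ciosek, K. Estimating α-rank by maximizing information gain. *AAAI*, 2021.

Rowland, M., et al. Multiagent evaluation under incomplete information. *NeurIPS*, 2019.

Schweitzer, P. J. Perturbation theory and finite Markov chains. *J. Appl. Probab.*, 1968.

Thiede, E., Van Koten, B., and Weare, J. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.*, 2015.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yang, Y. and Ma, C. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let rates $q_{ij}$ depend smoothly on a parameter, and write a dot for the derivative. Suppose that*
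$$q_{ii}=1,\qquad 0<\gamma\le q_{ij}\le P,\qquad\max\{q_{ij},q_{ji}\}\ge1,\qquad|\dot q_{ij}|\le q_{ij}.$$
*Let $\pi$ be the invariant distribution. Put $x_i=\dot\pi_i/\pi_i$, $R=P/\gamma$ and $N=3+\log R$. Then*
$$\text{(a)}\ \ \max_i|x_i|\le CN\sqrt{P\log N},\qquad\text{(b)}\ \ \sum_i\pi_i|x_i|\le600P^2.$$

Along the segment from $M$ to $M'$, (1) gives $|\dot q_{ij}|\le2\alpha p\|M'-M\|_{\max}\,q_{ij}$. By (2) we may take $\gamma=e^{-2B}$, so $N\le3+4B$. Rescaling the parameter and integrating Lemma 1 proves Theorem 1.

To prove the lemma, set $f_{ij}=\pi_iq_{ij}$ and $\theta_{ij}=\dot q_{ij}/q_{ij}$. The array $f$ is a circulation, meaning that
$$\nu_j:=\sum_if_{ij}=\sum_kf_{jk}\qquad\text{for every }j.$$
It follows that $\gamma\le\nu_j\le P$ and $\pi_j\le R/n$. The derivative $f_{ij}(x_i+\theta_{ij})$ is also a circulation, so
$$\Big|\sum_if_{ij}(x_i-x_j)\Big|\le2\nu_j.\tag{5}$$
Finally, $\sum_i\pi_ix_i=0$.

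### A.1. Proof of Lemma 1(a)

**Step 1: a Poisson equation.** Fix a state $a$ and put $b_i=f_{ia}/\nu_a-\pi_i$. This is a difference of probability vectors, and $|b_i|\le R\pi_i$. Since $\sum_i b_i=0$ and the chain is irreducible, there is a vector $h$ with
$$\sum_jf_{ij}(h_i-h_j)=b_i\qquad\text{for every }i.$$
By (5), $|x_a|\le2+|\sum_ib_ix_i|$. Because $f_{ij}(x_i+\theta_{ij})$ is a circulation,
$$\sum_ib_ix_i=\sum_{i,j}f_{ij}x_i(h_i-h_j)=\sum_{i,j}f_{ij}\theta_{ij}(h_j-h_i).$$
It therefore suffices to bound $\sum_i\mathcal V_i$, where $\mathcal V_i=\sum_jf_{ij}|h_j-h_i|$.

Let $H=\max h-\min h$. At a maximizer of $h$ the equation gives $\gamma\sum_j(\max h-h_j)\le R$. Adding the analogous bound at a minimizer gives $\gamma nH\le2R$. Thus
$$H\le2R^2/n,\qquad\mathcal V_i\le2R^2\pi_i.\tag{6}$$

**Step 2: overshoots.** For real $t$, define
$$L_i(t)=\begin{cases}\sum_jf_{ij}(h_j-t)_+,&h_i\le t,\\ \sum_jf_{ij}(t-h_j)_+,&h_i>t.\end{cases}$$
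For $g_j=(h_j-t)_+$, the Poisson equation gives
$$\sum_jf_{ij}(g_j-g_i)=L_i(t)-b_i\mathbf 1\{h_i>t\}.$$
The left sides sum to zero over $i$. Hence
$$\sum_iL_i(t)=\sum_{i:h_i>t}b_i\le1,\tag{7}$$
and this sum vanishes outside $[\min h,\max h]$.

Now sum the same identity over a set $A$ and over its complement. Both results are at least $-1$, and they add to zero. Since $f$ is a circulation, this says
$$\Big|\sum_{i\in A,\,j\notin A}f_{ij}g_j-\sum_{i\notin A,\,j\in A}f_{ij}g_j\Big|\le1.\tag{8}$$
Replacing $(h,b)$ by $(-h,-b)$ gives the mirror images of (7) and (8). In particular, (8) also holds for $g_j=(t-h_j)_+$, and every closed interval $X$ satisfies
$$\sum_{i:h_i\in X}\sum_jf_{ij}\operatorname{dist}(h_j,X)\le2.\tag{9}$$

**Step 3: concentration of $h$.** Order the states so that $\pi_1\ge\dots\ge\pi_n$, and let $w_m=\sum_{i\ge m}\pi_i$.

Take $A\subseteq[1,m]$ and $A'\subseteq[m,n]$. Suppose that $h\le t$ on one set and $h\ge t+D$ on the other, where $D>0$. For $j\in A$ and $i\in A'$, the hypothesis $\max\{q_{ij},q_{ji}\}\ge1$ gives $f_{ij}+f_{ji}\ge\pi_i$. Applying (7) at $t+D/2$ yields
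$$|A|\,\pi(A')\le2/D.$$

Let $c_m$ be an unweighted median of $h$ on $[1,m]$. Let $t_m$ be a $\pi$-weighted median of $h$ on $[m,n]$. Applying the last inequality on each side of these medians gives
$$\#\{j\le m:|h_j-t_m|\ge D\}\le\frac8{Dw_m},\tag{10}$$
$$\pi\{i\ge m:|h_i-c_m|\ge D\}\le\frac8{Dm},\tag{11}$$
$$|c_m-t_l|\le\frac8{mw_l}\qquad(l\ge m).\tag{12}$$

For an interval of states $J=[m,m']$, put $c_J=c_m$ and $\rho_J=1/(mw_{m'})$. Note that $\rho_J\ge1/n$. If $I=[l,l']\subseteq J$, then
$$1\le\frac{\rho_J}{\rho_I}\le\frac{m'w_m}{mw_{m'}},\qquad|c_I-c_J|\le16\rho_J.\tag{13}$$
The second bound follows from (12) by comparing both centers with $t_l$.

**Step 4: nested windows.** Discard the states with $i\le n/R^3$ or $w_i\le R^{-2}$. Their total mass is at most $2R^{-2}$, so by (6) they contribute at most $4$ to $\sum_i\mathcal V_i$. Assume that some state remains, since otherwise we are done.

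Give each remaining state $i$ the level
$$\big\lfloor\log_2\big(R^3i/(nw_i)\big)\big\rfloor\in[0,5\log_2R).$$
The level is nondecreasing in $i$. Let $k_*\ge0$ be the least integer with $2^{k_*}\ge5\log_2R$, so that $2^{k_*}\le CN$.

For $0\le k\le k_*$, a *block of height $k$* is a nonempty set consisting of all remaining states with level in $[u2^k,(u+1)2^k)$, for some integer $u$. Blocks of different heights are regarded as distinct, and they form a tree. Each block is an interval $J=[m,m']$ with
$$\frac{m'w_m}{mw_{m'}}\le2^{2^k}.\tag{14}$$

Its *window* $X_J$ is the closed real interval with center $c_J$ and radius $r_J=2^{k+5}\rho_J$. Let $X_J^+$, of radius $r_J^+$, be the window of its parent. For the root, let $X_J^+$ have center $c_J$ and radius $\max\{r_J,H\}$, so that it contains every value of $h$. By (6), (13) and (14),
$$X_J\subseteq X_J^+,\qquad\log(r_J^+/r_J)\le C2^k.$$

Fix a block $J=[m,m']$ of height $k$, and set
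$$g_j=\operatorname{dist}(h_j,X_J)-\operatorname{dist}(h_j,X_J^+)\in[0,2r_J^+].$$
We claim that
$$\sum_{j\in J}\nu_jg_j\le CP2^k.\tag{15}$$

For $l\in J$, (12) gives $|t_l-c_J|\le r_J/4$. Thus $g_j>D\ge0$ implies $|h_j-t_l|\ge D+r_J/2$. By (10),
$$\sum_{j\le l}g_j\le\int_0^{2r_J^+}\frac{8\,dD}{w_l(D+r_J/2)}\le\frac{C2^k}{w_l}.\tag{16}$$
Write the left side of (15) as $\sum_i\sum_{j\in J}f_{ij}g_j$, and split the states $i$ into three groups.

- *States $i<m$.* The vector $g$ is a signed sum of four vectors to which (8) applies. Take $A=[1,m-1]$. This group contributes at most $4+\sum_{i\ge m>j}f_{ij}g_j\le4+Pw_m\sum_{j\le m}g_j$.
- *States $i\ge m$ with $h_i\in X_J$.* These contribute at most $2$, by (9).
- *States $i\ge m$ with $h_i\notin X_J$.* By (11), their mass is at most $8/(mr_J)\le w_{m'}$. They contribute at most $Pw_{m'}\sum_{j\le m'}g_j$.

Applying (16) with $l=m$ and $l=m'$ proves (15).

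For a remaining state $i$, let $I$ be its block of height zero and define
$$D_i=|h_i-c_I|+\rho_I\le\operatorname{dist}(h_i,X_I)+33\rho_I.$$
The values $g_i$ for the blocks containing $i$ telescope to $\operatorname{dist}(h_i,X_I)$. There are at most $2^{k_*-k}$ blocks of height $k$, so the bounds (15) sum to at most $CP2^{k_*}(k_*+1)$.

To handle the term $33\rho_I$, write $I=[m,m']$. Flow balance across $[1,m-1]$ and (14) give
$$\sum_{j\in I}\nu_j\le\sum_{i\ge m,\,j\le m'}f_{ij}+\sum_{i<m\le j}f_{ij}\le2Pm'w_m\le\frac{4P}{\rho_I}.$$
Summing over the remaining states, we conclude that
$$\sum_i\nu_iD_i\le CPN\log N.\tag{17}$$

**Step 5: averaging the overshoots.** For each block $I$ of height zero, put $\omega_I(t)=1/(|t-c_I|+\rho_I)$. Let $\omega=\max_I\omega_I$. We show that
$$\int_{\min h}^{\max h}\omega(t)\,dt\le CN.\tag{18}$$

The function $\omega$ is at most the first $\omega_I$ plus the sum of the positive increments between consecutive blocks. The first function has integral at most $2\log(1+nH)\le CN$.

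Let $I,I'$ be consecutive blocks, with levels $\lambda<\lambda'$ and union $J$. By (13), $\omega_I(t)\ge1/(|t-c_{I'}|+17\rho_J)$ and $\rho_J/\rho_{I'}\le2^{\lambda'-\lambda+1}$. Hence
$$\int_{\mathbb R}(\omega_{I'}-\omega_I)_+\,dt\le2\log(17\rho_J/\rho_{I'})\le C(\lambda'-\lambda).$$
Summing over consecutive blocks proves (18).

For every $u>0$,
$$\mathcal V_i\le u\nu_i+L_i(h_i+u)+L_i(h_i-u).$$
Fix $\beta\in(0,1]$ and average over $0<u<\beta D_i$. When $|t-h_i|\le D_i$ we have $1/D_i\le2\omega(t)$. Therefore
$$\mathcal V_i\le\beta\nu_iD_i+\frac2\beta\int L_i(t)\,\omega(t)\,dt.$$
Sum over the remaining states and use (7), (17) and (18). Including the discarded states,
$$\sum_i\mathcal V_i\le4+C\beta PN\log N+CN/\beta.$$
The choice $\beta=(P\log N)^{-1/2}$ proves (a). ∎

### A.2. Proof of Lemma 1(b)

For $u\ge0$, let $F_\pm(u)=\sum_i\pi_i(\pm x_i-u)_+$. These functions are nonincreasing and 1-Lipschitz, and
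$$F_+(0)=F_-(0)=E:=\tfrac12\sum_i\pi_i|x_i|.$$
We may assume that $E>128P$.

For $u,v\ge0$, put
$$a=\sum_{j:\,x_j\ge u+2}\pi_j(x_j+v),\qquad a'=\sum_{i:\,x_i\le-v-2}\pi_i(u-x_i).$$
If $x_j\ge u+2$, then (5) gives $\sum_if_{ij}(x_i-u)\ge0$. Hence $\sum_if_{ij}(u-x_i)_+\le PF_+(u)$. Symmetrically, $x_i\le-v-2$ implies $\sum_jf_{ji}(x_j+v)_+\le PF_-(v)$. Inserting $q_{ij}+q_{ji}\ge1$ into the product $aa'$ gives
$$aa'\le PaF_+(u)+Pa'F_-(v).\tag{19}$$

Let $u_\pm$ be the least even integer $u\ge0$ with $F_\pm(u+4)\le F_\pm(u+2)/2$. Since $F_\pm(2)\ge E-2>E/2$, minimality gives
$$F_\pm(u+2)>F_\pm(u)/2>0\qquad\text{for even }0\le u\le u_\pm.\tag{20}$$
By symmetry, assume that $y:=F_-(u_-)\ge F_+(u_+)$, and take $v=u_-$. Then
$$2\pi\{x\le-v-2\}\ge F_-(v+2)-F_-(v+4)\ge y/4.$$
Thus $y\le8$, and $a'\ge uy/8$ for every $u\ge0$.

Take the least even $u\ge0$ with $F_+(u)\le16Py$. Then $2\le u\le u_+$, and (20) gives $a\ge F_+(u+2)>4Py$. Now (19) yields $\frac34a'\le16P^2y$, so $u\le171P^2$. Finally, $E\le u+F_+(u)\le300P^2$. ∎

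## Appendix B. Proofs of Proposition 1 and Theorems 2 and 3

**The panel.** We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $L$, whose expectation has least eigenvalue $m$. The sum has least eigenvalue at least $m/2$, except with probability $re^{-m/(8L)}$.

Take $L=d/n$ and $m=s/n$. With probability at least $1-\delta/2$,
$$U_S^\top U_S\succeq\frac s{2n}I,\qquad V_S^\top V_S\succeq\frac s{2n}I.$$
This is automatic when $s=n$. Fix such a panel.

Put $A=M_{S,S}$, $u_i=U_S(U_S^\top U_S)^{-1}U_{i,:}^\top$ and $v_j=V_S(V_S^\top V_S)^{-1}V_{j,:}^\top$. Then
$$M_{i,S}=u_i^\top A,\quad M_{S,j}=Av_j,\quad M_{ij}=u_i^\top Av_j,\quad\|u_i\|^2,\|v_j\|^2\le2d/s.$$
Proposition 1 follows from $AA^+A=A$. ∎

**A deterministic bound.** Write $Y_0=A+E$. Let $\xi_i^\top$ be the error in row $i$ of $Y_1$, and $\zeta_j$ the error in column $j$ of $Y_2$. Then
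$$(Y_1GY_2-M)_{ij}=u_i^\top(AGA-A)v_j+\xi_i^\top GAv_j+u_i^\top AG\zeta_j+\xi_i^\top G\zeta_j.\tag{21}$$

Suppose that $\tau>0$ and $\|E\|\le\tau$. The matrices $\Pi=Y_0G$ and $\Pi'=GY_0$ are orthogonal projections. By Weyl's inequality, their rank is at most $r$. We have
$$\|G\|\le1/\tau,\qquad\|GA\|,\|AG\|\le2,\qquad\|(I-\Pi)A\|,\|A(I-\Pi')\|\le2\tau.$$
Substituting $A=Y_0-E$ verifies that
$$A-AGA=(I-\Pi)A(I-\Pi')+\Pi E\Pi'-EGE.\tag{22}$$
Thus $\|A-AGA\|\le4\tau$, and the first term of (21) is at most $8\tau d/s$ in absolute value. Clipping cannot increase an entrywise error.

**Proof of Theorem 2.** The case $z=0$ is Proposition 1. Otherwise $\|E\|\le sz=\tau$ and $\|\xi_i\|,\|\zeta_j\|\le z\sqrt s$. By (21),
$$\|\widehat M-M\|_{\max}\le8dz+4z\sqrt{2d}+z\le15dz.$$
Hence $\|\widehat M-M'\|_{\max}\le16dz$, and Theorem 1 applies. ∎

**Proof of Theorem 3.** The cell errors are independent, centered and sub-Gaussian with parameter $\sigma=M_{\max}/\sqrt K$. We use three standard consequences of Hoeffding's inequality and nets (Vershynin, 2018, Chapters 2 and 4). For such a vector $\xi$, a fixed vector $y$, a fixed orthogonal projection $Q$ and $t\ge1$, each of
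$$|\xi^\top y|\le C\sigma\sqrt t\,\|y\|,\qquad\|Q\xi\|\le C\sigma\sqrt{\operatorname{rank}Q+t},\qquad\|E\|\le C\sigma\sqrt{s+t}$$
fails with probability at most $2e^{-t}$. We apply them $O(n^2)$ times with $t=C\ell$, for a total failure probability of at most $\delta/2$.

Since $s\ge d$, the third bound gives $\|E\|\le\tau$. Put $\eta=\sigma\sqrt{d\ell/s}$. Conditionally on $Y_0$, the two middle terms of (21) are at most $C\eta$ in absolute value, and $\|\Pi\zeta_j\|\le C\sigma\sqrt{d+\ell}$. Conditioning also on $Y_2$ and using $G=G\Pi$,
$$|\xi_i^\top G\zeta_j|\le C\sigma^2\sqrt{\ell(d+\ell)}/\tau\le C\eta.$$
Consequently
$$\|\widehat M-M\|_{\max}\le C\eta+8\tau d/s\le C\sigma\sqrt{d(d+\ell)/s}.$$
Condition (3) and Theorem 1 give the main claim. It extends to smaller $\alpha$ because $\alpha p\Gamma$ is increasing in $\alpha$.

For the refinement, let $\lambda$ be the least nonzero singular value of $A$. Then $\lambda\ge s\Sigma_{\min}/(2n)$. We bound the three terms of (22) again.

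- The first equals $(I-\Pi)A\,A^+A(I-\Pi')$, so its norm is at most $4\tau^2/\lambda$.
- The vectors $u_i$ and $v_j$ lie in the column and row spaces of $A$, respectively. Hence $\|(I-\Pi)u_i\|\le2\tau\|u_i\|/\lambda$, and likewise for $v_j$ and $\Pi'$. So $u_i^\top\Pi E\Pi'v_j$ differs from $u_i^\top Ev_j$ by at most $4\tau^2\|u_i\|\|v_j\|/\lambda$. Hoeffding's inequality gives $|u_i^\top Ev_j|\le C\sigma\sqrt\ell\,d/s\le C\eta$.
- Every retained singular value of $Y_0$ is at least $\max\{\tau,\lambda-\tau\}\ge\lambda/2$. Hence $\|EGE\|\le2\tau^2/\lambda$.

Since $d+\ell\le2d\ell$, we obtain
$$\|\widehat M-M\|_{\max}\le C\eta+\frac{C\tau^2d}{s\lambda}\le C\eta+\frac{C\eta^2n}{\Sigma_{\min}}.$$
Condition (3) with $\ell$ in place of $d+\ell$ gives $\eta\le c\epsilon/(\alpha p\Gamma)$. If $\epsilon\le\alpha p\Sigma_{\min}/n$, then $\eta\le\Sigma_{\min}/n$. The error is then at most $C\eta$, and Theorem 1 applies.

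The $\ell_1$ claims follow in the same way from the second inequality of Theorem 1. ∎

## Appendix C. Proofs of the lower bounds

Rescale so that $M_{\max}=1$ and $B=\alpha p$. We use one observation twice: a state whose incoming rates are all at least $1$, and whose outgoing rates are all at most $1$, has score at least $1/n$.

### C.1. Proof of Theorem 4(a)

Let $g=\lceil2n/d\rceil$ and $k=\lfloor n/(2g)\rfloor$. Then $k\ge d/12$ and $n/4\le kg\le n/2$. Choose disjoint groups $G_1,\dots,G_k$ of size $g$, and let $W$ contain the other strategies.

Set $M_{ij}=1$ when $i\in G_a$ and $j\in G_a\cup W$ for some $a$. Set all other entries to zero. For $j\in W$, obtain $M^{a,j}$ from $M$ by setting the entries in $G_a\times\{j\}$ to zero.

All these games lie in $\mathcal M_d$. Their column spaces are spanned by the group indicators, so the rows of $U$ have squared norm at most $1/g$. A combination $z$ of the $k$ distinct nonzero rows, with coefficients $y_a$, satisfies
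$$\|z\|^2\ge g\|y\|^2+(|W|-1)\Big(\sum_ay_a\Big)^2,\qquad\|z\|_\infty\le\|y\|+\Big|\sum_ay_a\Big|.$$
By Cauchy–Schwarz, the rows of $V$ have squared norm at most $1/g+1/(|W|-1)\le d/n$.

The chain of $M$ is reversible, and $\varphi(-\alpha)/\varphi(\alpha)=e^{-(p-1)\alpha}$. Hence $\pi_j(M)\le4e^{-B/2}/n$ for $j\in W$.

In $M^{a,j}$, each member of $G_a$ has score at least $1/n$ and moves to $j$ at rate $1$. Therefore
$$\pi_j(M^{a,j})\ge\frac g{n^2P}\ge\frac2{nd(1+2B)}.$$
For $B\ge C\log d$, the two scores of $j$ differ by a factor greater than $e^2$. No output is then correct for both games.

Suppose an algorithm reads fewer than $k|W|/3$ entries. On input $M$, it touches some set $G_a\times\{j\}$ with probability less than $1/3$. Its output distributions on $M$ and $M^{a,j}$ then differ by less than $1/3$ in total variation. It cannot succeed on both with probability $2/3$. ∎

### C.2. Proof of Theorem 4(b)

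**The games.** Let $F$ contain the first $\lceil n/2\rceil$ strategies and $W$ the rest. Choose $G\subset F$ uniformly among the sets of size $g=\lceil n/d\rceil$. Put $H=F\setminus G$, so that $|H|\ge n/4$.

Let $\Delta=200\epsilon/B\le1/4$. For $j\in W$, choose $y_j$ independently and uniformly from $\{1/2-\Delta,\,1/2\}$. Set $y_j=0$ on $F$. Rows of $M$ indexed by $G$ equal $y$, rows indexed by $H$ equal $\mathbf 1_{H\cup W}$, and the other rows vanish. Match outcomes are $\pm1$ with these means.

The column space is spanned by $\mathbf 1_G$ and $\mathbf 1_H$. A vector $ay+b\mathbf 1_{H\cup W}$ has squared norm at least $cn(a^2+b^2)$, and its entries are bounded by $|a|+|b|$. Thus $M\in\mathcal M_d$ and $\Sigma_{\min}\ge c\sqrt{gn}\ge cn/\sqrt d$.

**The scores reveal $y$.** For $j\in W$, the balance equation reads
$$\pi_j=\frac{\pi(G)\varphi(-\alpha y_j)+Z}{|W|+g\varphi(\alpha y_j)+|H|\varphi(\alpha)},\qquad Z=\pi(W)+\pi(H)\varphi(-\alpha).$$
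Let $a_0>a_1$ be the two possible values of $\pi(G)\varphi(-\alpha y_j)$. By (1), $a_1\le e^{-50\epsilon}a_0$. Since $\pi(G)\ge1/d$ and $B\ge8\log d$, (1) also gives $\varphi(-\alpha)\le e^{-B/8}\varphi(-\alpha/2)\le a_1$.

Flow balance across $W$ gives $\pi(W)|H|\le2a_0|W|$, so $Z\le5a_0$. The denominator above increases with $y_j$. The ratio of the smaller to the larger score on $W$ is therefore at most
$$\frac{a_1+Z}{a_0+Z}\le1-\frac{1-e^{-50\epsilon}}6<e^{-4\epsilon}.$$
Suppose that both values of $y_j$ occur and that $\operatorname{err}(\hat\pi,\pi)\le\epsilon$. Then $y_j=1/2-\Delta$ exactly when $\hat\pi_j\ge e^{-2\epsilon}\max_{l\in W}\hat\pi_l$. So the output determines $y$.

**Recovering $y$ is costly.** Consider a non-adaptive schedule with at most $T$ matches. Let $T_j$ count those in $G\times\{j\}$. Then $\mathbb E\sum_{j\in W}T_j\le4T/d$. By Markov's inequality, with probability at least $3/4$, at least half of the $j\in W$ have $T_j\le CT/(nd)$.

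Condition on such a schedule and on $G$. The problems of deciding the individual $y_j$ are independent, and problem $j$ has Kullback–Leibler divergence at most $CT_j\Delta^2$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), testing two equally likely hypotheses with divergence $D$ has error probability at least $e^{-D}/4$.

If $T\le cnd\log n/\Delta^2$, at least $n/6$ of these problems have Bayes error at least $1/(4\sqrt n)$. The probability of recovering all of $y$ is at most the product of the Bayes success probabilities. The overall success probability is therefore at most
$$\tfrac14+e^{-\sqrt n/24}+2^{1-|W|}<\tfrac23.\qquad∎$$

### C.3. Proof of Proposition 2

Let $n=\lfloor cB/\log B\rfloor$. Set $M_{ji}=1$ for $j\le i-2$, with all other entries zero. Obtain $M'$ by also setting $M'_{k+1,k}=1/B$ for every $k<n$. Then $\alpha p\|M'-M\|_{\max}=1$.

The rate $q_{k,k+1}$ is $1$ in $M$. In $M'$ it is $\varphi(1/p)$, which by convexity is at least $2/(1+e^{-1/2})>1.2$.

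Put $\Phi=\varphi(\alpha)\in[1,1+B]$ and $S_k=\sum_{i\ge k}\pi_i$. In either game, the flow from $[k+1,n]$ to $[1,k]$ lies between $(k-1)\Phi S_{k+1}$ and $k\Phi S_{k+1}$. The opposite flow is $\pi_kq_{k,k+1}$ plus a term in $[0,ne^{-B/4}]$, by (1). The two flows are equal, so
$$S_k/S_{k+1}\le1+k\Phi/q_{k,k+1}.$$
Multiplying over $k$ gives
$$\frac1{\pi_n(M')}\le(n+1)!\,(\Phi/1.2)^{n-1},\qquad\pi_n(M)\ge(n\Phi)^{-n}\ge ne^{-B/4},$$
where the last inequality holds when $c$ is small.

In $M$, the extra term in the flow is thus at most $S_{k+1}$. It follows that $S_k/S_{k+1}\ge(k-1)\Phi$, and hence $1/\pi_n(M)\ge(n-2)!\,\Phi^{n-2}$. Therefore
$$\frac{\pi_n(M')}{\pi_n(M)}\ge\frac{1.2^{\,n-1}}{n^3\Phi}\ge e^{cB/\log B}.\qquad∎$$
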